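# The Sharp Price of Implicit Bias in Robust ERM: A Conservation Law Across Perturbation Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsilivis, Frank, Srebro and Kempe argued, by comparing upper bounds, that adversarial training generalizes poorly when the implicit bias of the optimizer does not match the threat model. We determine the size of this effect. On $K$-class linear problems in dimension $d$ with an $\ell_\infty$-robust teacher of bounded $\ell_1$ norm, coordinate descent needs $\Theta(\log d)$ samples. Gradient descent needs $\Theta(d)$ samples at the worst perturbation radius, but $\Theta(\log^{2K-1}d)$ samples when its error is averaged over an interval of radii, for every fixed $K$. The gap is explained by an identity for binary problems, valid for every norm threat model and every homogeneous bias: the excess capacity of the solution, integrated over all radii, is at most the logarithm of the misalignment. The price becomes polynomial throughout the interval once there are about $\log d/\log\log d$ classes, or once the model is a minimum-norm ReLU network.

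## 1 Introduction

Robust empirical risk minimization (robust ERM), or adversarial training (Madry et al., 2018), fits a model to all perturbations of the training points within a radius $\epsilon$. An overparameterized model can do this in many ways, and the optimizer chooses among them. Gradient descent (GD) prefers small $\ell_2$ norm, while coordinate descent (CD) prefers small $\ell_1$ norm.

Tsilivis et al. (2024) proposed that this preference is one reason why robust generalization is hard. Against $\ell_\infty$ perturbations, their bound for GD can exceed their bound for CD by a factor polynomial in the dimension. They called the resulting loss the *price of implicit bias*, and supported it with experiments. A comparison of two upper bounds does not, however, show what either algorithm needs. How many extra samples does a misaligned bias cost, and under what conditions is that cost paid?

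**Our contributions** We answer these questions up to constant factors for linear classifiers with any fixed number of classes (Theorem 3.2 and Table 1). Training and testing always use the same radius.

- **The price can be linear in $d$.** If the distribution is tuned to the radius, GD needs $\Theta(d)$ samples (Proposition 4.1).
- **No binary distribution charges this price at most radii.** A conservation law (Theorem 3.4) gives a bias with distortion $\kappa$ a total budget of $\log\kappa$, shared among all radii. It holds for every dataset and every norm threat model, and the bias need not be convex.
- **Each further class multiplies the average-radius price by $\log^2 d$.** We prove matching upper and lower bounds (Theorems 4.2 and 4.3). The lower bound holds simultaneously at all radii in an interval, on a distribution where standard GD has zero test error.
- **Hidden layers remove the protection.** With two classes, ReLU networks of minimum $\ell_2$ norm pay a polynomial price throughout the interval (Theorem 4.4).

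| Model and bias | Worst radius | Averaged over radii |
|---|---|---|
| Linear, CD, fixed $K$ | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Linear, GD, fixed $K$ | $\Theta(d)$ | $\Theta(\log^{2K-1}d)$ |
| Linear, GD, $K=\lfloor c\log d/\log\log d\rfloor$ | $d^{\Omega(1)}$ | $d^{\Omega(1)}$ |
| Wide ReLU network, minimum $\ell_2$ norm, $K=2$ | $\Omega(\sqrt d)$ | $\Omega(\sqrt d)$ |

*Table 1: Samples needed for robust error $0.1$ under $\ell_\infty$ perturbations. Here $c$ is a small absolute constant.*

**Notation** We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|_\star$ for the dual of a norm $\|\cdot\|$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The restriction of $v$ to a set $B$ of coordinates is $v_B$. Logarithms are natural.

## 2 Related work

The bounds of Tsilivis et al. (2024) build on the adversarial Rademacher complexities of Yin et al. (2019) and Awasthi et al. (2020). Lower bounds on such complexities concern a whole norm ball, so they need not apply to the solution that an optimizer selects. Schmidt et al. (2018) and Bhattacharjee et al. (2021) prove lower bounds against all learners, which measure the cost of robustness itself. Vilucchio et al. (2024) compare regularizers through exact asymptotics for Gaussian data, with sample size proportional to $d$. Our upper bounds make no such distributional assumption, and they concern much smaller samples.

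Convergence to a minimum-norm robust interpolator was shown by Li et al. (2020) for GD and by Tsilivis et al. (2024) for steepest flow, following Gunasekar et al. (2018). Feng and Paudice (2026) extend the binary $\ell_\infty$ result for GD to any constant step size. We study the test error of this limit.

The closest precedent for averaging over radii is tolerant robust learning (Ashtiani et al., 2023). In particular, Bhattacharjee et al. (2023) choose a radius at random and use the monotonicity of the optimal robust loss. A tolerant learner is compared with a classifier that faces a larger radius. We apply monotonicity to the logarithm of the minimum norm, and we evaluate at exactly the training radius.

Our constructions use weakly correlated features in the manner of Tsipras et al. (2019). The network example uses robust memorization, a mechanism studied by Li and Li (2023).

## 3 Capacity Control Across Perturbation Radii

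### 3.1 Sample Complexity of an Implicit Bias

Inputs lie in $[-1,1]^d$ and labels in $[K]$, with $K\ge2$. A classifier is a matrix $W$ with rows $w_1,\dots,w_K$. For $\epsilon\in[0,1]$, let
$$q_\epsilon(v,x)=\min_{\|x'-x\|_\infty\le\epsilon}\langle v,x'\rangle=\langle v,x\rangle-\epsilon\|v\|_1 .$$
This is $2$-Lipschitz in $v$ for the $\ell_1$ norm. The *margin* of $(x,y)$ against a class $a\ne y$ is $q_\epsilon(w_y-w_a,x)$. The robust error $\mathrm{err}_\epsilon(W)$ is the probability that a fresh example has some margin at most $0$.

Given an i.i.d. sample $S$ of size $m$, call $W$ *$\epsilon$-feasible* if all its margins on $S$ are at least $1$. Let $W^{\rm GD}_\epsilon$ be the feasible matrix of least Frobenius norm. Let $W^{\rm CD}_\epsilon$ be any feasible matrix of least $\ell_1$ norm. Up to scale, the corresponding steepest flows on the robust exponential loss approach these solutions (Appendix A).

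**Definition 3.1.** Let $\mathcal P_{K,d}$ be the set of distributions for which some $W^\star$ with $\|W^\star\|_1\le2K$ has all margins at least $1$ at radius $1/4$, almost surely. Let $I=[0.10,0.11]$. For an algorithm $A$, let $m_A^{\max}$ be the least $m_0$ such that
$$\sup_{\epsilon\in I}\ \mathbb E_S\,\mathrm{err}_\epsilon(W^A_\epsilon)\le0.1\qquad\text{for all } m\ge m_0\text{ and all }\mathcal D\in\mathcal P_{K,d}.$$
Define $m_A^{\rm avg}$ in the same way, with the average over $\epsilon\in I$ in place of the supremum.

The choice of $I$ fixes the constants in the lower bounds. The upper bounds hold on any fixed closed interval in $(0,1/4]$.

**Theorem 3.2 (The price of implicit bias).** *For each fixed $K\ge2$, as $d\to\infty$,*
$$m^{\max}_{\rm CD},\ m^{\rm avg}_{\rm CD}=\Theta(\log d),\qquad m^{\max}_{\rm GD}=\Theta(d),\qquad m^{\rm avg}_{\rm GD}=\Theta(\log^{2K-1}d).$$
*Every learner needs $\Omega(\log d)$ samples.*

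The theorem is assembled in Appendix F from the results below. We begin with a standard bound showing that the relevant capacity is the dual norm of the solution, whichever bias produced it.

**Lemma 3.3.** *Let $z$ be a random vector with $\|z\|\le1$, and let $E$ be an event. With independent random signs $\sigma_i$, put*
$$\zeta=4\,\mathbb E\Big\|\frac1m\sum_{i=1}^m\sigma_iz_i\Big\|+\frac{5+\sqrt{\log(2/\delta)}}{\sqrt m}.$$
*With probability at least $1-\delta$ over $m$ draws, the following holds for all $v$, all $\epsilon\in[0,1]$ and all $M\ge\max(1,\|v\|_\star)$. If $\langle v,z_i\rangle-\epsilon\|v\|_\star\ge1$ for every draw in which $E$ occurs, then*
$$\mathbb P\big[E\text{ and }\langle v,z\rangle-\epsilon\|v\|_\star\le0\big]\le M\zeta .$$

For the $\ell_\infty$ norm, $\zeta=O(\sqrt{\log(d/\delta)/m})$. Let $\operatorname{diam}W=\max_{a,b}\|w_a-w_b\|_1$, and apply the lemma with $E=\{y=a\}$ for each class $a$. With probability at least $1-K\delta$, for all $\epsilon$, every $\epsilon$-feasible $W$ satisfies
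$$\mathrm{err}_\epsilon(W)\le K^2\zeta\operatorname{diam}W.\tag{1}$$

### 3.2 A Conservation Law

In this subsection the labels are $\pm1$, the threat model is the ball of an arbitrary norm $\|\cdot\|$, and $\|x\|\le1$. A *bias of distortion $\kappa$* is a continuous, positively $1$-homogeneous function $N$ that satisfies, after rescaling,
$$\|w\|_\star/\kappa\le N(w)\le\|w\|_\star .$$
For $\ell_r$ steepest descent against $\ell_p$ perturbations, $\kappa=d^{|1/r-1/p^\star|}$, where $p^\star$ is the dual exponent. Nonconvex penalties, such as $\ell_r$ quasi-norms with $r<1$, are also allowed.

Let $\operatorname{mar}(w)=\min_iy_i\langle w,x_i\rangle$. Suppose that $\epsilon^\star=\max_{\|w\|_\star=1}\operatorname{mar}(w)$ is positive. For $0\le\epsilon<\epsilon^\star$, choose measurably a solution $w_\epsilon$ of
$$V(\epsilon)=\min\{N(w):\operatorname{mar}(w)-\epsilon\|w\|_\star\ge1\}.$$
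The *aligned* bias $N=\|\cdot\|_\star$ attains the least possible capacity, which is $1/(\epsilon^\star-\epsilon)$. Among its solutions at $\epsilon=0$, let $w^\circ$ minimize the given bias $N$.

**Theorem 3.4 (Conservation law).** *For every separable dataset and every bias of distortion $\kappa$,*
$$\int_0^{\epsilon^\star}\Big(\|w_\epsilon\|_\star-\frac1{\epsilon^\star-\epsilon}\Big)\,d\epsilon=\log\frac{N(w^\circ)}{N(w_0)}\le\log\kappa,\tag{2}$$
*and the integrand is nonnegative.*

*Moreover, take any distribution, let $\zeta$ be as in Lemma 3.3 with $z=yx$, and assume $\zeta\le1$. With probability at least $1-\delta$, if the sample is separable, then all biases of distortion $\kappa$ simultaneously satisfy*
$$\int_0^{\epsilon^\star}\mathrm{err}_\epsilon(w_\epsilon)\,d\epsilon\le\zeta\log\frac{e\kappa}{\zeta}.\tag{3}$$

The proof is in Appendix B. At a single radius, comparing norms bounds the capacity only by $\kappa/(\epsilon^\star-\epsilon)$. Identity (2) shows that, on average over radii, this multiplicative factor $\kappa$ becomes an additive term $\log\kappa$.

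*Remark 3.5.* Exact minimization is not essential. Suppose $w$ is feasible at $\epsilon$ and $N(w)\le CV(\epsilon)$. Then $w/(1+t\|w\|_\star)$ is feasible at $\epsilon-t$, so
$$1+t\|w\|_\star\le C\,V(\epsilon)/V(\epsilon-t).$$
Fix $t<\epsilon_1<\epsilon^\star$. By Lemma B.1, every such $w$ has $\|w\|_\star\le eC/t$, for all $\epsilon\in[t,\epsilon_1]$ outside a set of measure at most $t\log\frac{\kappa\epsilon^\star}{\epsilon^\star-\epsilon_1}$. This covers any finite-time iterate that achieves a constant fraction of the maximum margin.

*Remark 3.6.* Bound (3) is informative when $\epsilon^\star$ is large compared with its right side. It does not conflict with the Gaussian experiments of Tsilivis et al. (2024), where the population has no margin and $\epsilon^\star$ shrinks as $m$ grows.

## 4 Prices of Implicit Bias in Robust ERM

We now return to $\ell_\infty$ perturbations and identify three sources of a large price.

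### 4.1 Price of Implicit Bias from a Critical Radius

**Proposition 4.1.** *For every $\epsilon\in I$, $K\ge2$ and $d\ge400$, there is a distribution in $\mathcal P_{K,d}$ on which every sample of size $m$ gives $\mathrm{err}_\epsilon(W_\epsilon^{\rm GD})\ge1-400m/d$.*

The proof (Appendix C) uses many features whose mean is exactly $\epsilon$. The adversary cancels their signal, and GD fits the fluctuations that remain.

### 4.2 Price of Implicit Bias from the Number of Classes

With several classes, the Frobenius norm may be dominated by one pair of rows. Its growth in $\epsilon$ then says little about the other pairs. We control those pairs by merging classes one step at a time, which costs one logarithm per merge.

**Theorem 4.2.** *Fix a sample from $\mathcal D\in\mathcal P_{K,d}$ and let $0<t\le0.1$. For all $\epsilon\in I$ outside a set of measure at most $tK^K\log(2K\sqrt{2d})$,*
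$$\operatorname{diam}W_\epsilon^{\rm GD}\le2(16/t)^{K-1}.$$

The proof is in Appendix D. With $t$ of order $1/\log d$, inequality (1) shows that $O(\log^{2K-1}d)$ samples suffice. The next theorem shows that all of these logarithms are necessary.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $2\le K\le c\log d/\log\log d$, some $\mathcal D\in\mathcal P_{K,d}$ has the following property. Whenever*
$$2K\log(12K)\le m\le(c\log d)^{2K-1},$$
*with probability at least $0.9$ we have*
$$\mathrm{err}_0(W_0^{\rm GD})=0\qquad\text{and}\qquad\mathrm{err}_\epsilon(W^{\rm GD}_\epsilon)\ge\tfrac14\ \text{ for every }\epsilon\in I.$$

The construction (Appendix E) gives each class after the first a ladder of $\Theta(\log d)$ feature strengths. Weaker features have many more copies, so they are cheaper in Euclidean norm. At every radius, GD therefore relies on features that barely survive the attack. It spends $\ell_1$ mass of order $\log d$ per unit of margin.

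That mass strengthens the attack on the next class, which needs a further factor of $\log d$ to overcome it. At the last class, the accumulated mass amplifies sampling noise of size $\sqrt{\log d/m}$ beyond the margin.

At the largest permitted $K$, the lower bound is $d^{\Omega(1)}$. By (1), CD still needs only $O(K^6\log d)$ samples, which is polylogarithmic in $d$.

### 4.3 Price of Implicit Bias from Hidden Layers

Consider ReLU networks $f(x)=W_L\sigma(\cdots\sigma(W_1x))$ whose hidden widths are at least $m+1$. A network is $\epsilon$-feasible if $y_if(x')\ge1$ whenever $\|x'-x_i\|_\infty\le\epsilon$.

**Theorem 4.4.** *For each $d\ge4$ there is a distribution on $[-1,1]^d\times\{\pm1\}$, labelled by the first coordinate, with the following properties. For each depth $L\ge2$ there is a constant $C_L$, independent of $d$, such that for all $\epsilon\in I$:*

1. *If $7\le m\le\sqrt d/C_L$, then with probability at least $0.99$, every $\epsilon$-feasible network of least $\ell_2$ parameter norm has robust error at least $0.4$.*
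2. *If $m\ge C_L\log d$, then $\epsilon$-feasible networks of least $\ell_1$ parameter norm have expected robust error at most $0.1$.*
3. *If $m\ge C_L$, then $0$-feasible networks of least $\ell_2$ parameter norm have expected standard error at most $0.1$.*

The proof is in Appendix G. This theorem concerns global norm minimizers. We do not claim that gradient methods reach them in networks.

## 5 Conclusion

For linear classifiers with a fixed number of classes, a misaligned bias has a polynomial price, but only on a small set of radii. Averaged over radii, GD needs $\Theta(\log^{2K-2}d)$ times as many samples as the best learner. Many classes, or hidden layers, restore a polynomial price on a whole interval. Binary linear models can therefore greatly understate the effect of the optimizer.

The constants in Theorem 4.3 are far from practical. It remains open whether its amplification across classes occurs on natural data.

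## Appendix A: Margin Bounds and Steepest Flow

**Proof of Lemma 3.3.** We use Theorem 5.9 of Mohri et al. (2018). For a class of margin functions with Rademacher complexity $\mathfrak R_m$, it gives the following with probability at least $1-\delta$. For all $\rho\in(0,1]$, every $g$ in the class that is at least $\rho$ on the sample satisfies
$$\mathbb P[g\le0]\le\frac4\rho\mathfrak R_m+\sqrt{\frac{\log\log_2(2/\rho)}m}+\sqrt{\frac{\log(2/\delta)}{2m}}.$$

Consider the functions equal to $\langle u,z\rangle-t$ on $E$ and to $1$ elsewhere, with $\|u\|_\star\le1$ and $t\in[0,1]$. Their complexity is at most $\mathbb E\|\frac1m\sum_i\sigma_iz_i\|+m^{-1/2}$. Take $u=v/M$, $t=\epsilon\|u\|_\star$ and $\rho=1/M$, and use $\log\log_2(2M)\le M^2$. ∎

**The limit of steepest flow.** We record the multiclass form of the argument of Tsilivis et al. (2024). Let $q_j(W)$ enumerate the training margins, and let $\mathcal L=\sum_je^{-q_j}$. Steepest flow for a matrix norm satisfies
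$$\|\dot W\|=\|g\|_\star,\qquad\dot{\mathcal L}=-\|g\|_\star\|\dot W\|$$
at almost every time, for some $g\in\partial\mathcal L(W)$.

Let $U$ be a feasible matrix of least norm. Each $q_j$ is concave and positively homogeneous, so each of its supergradients $g_j$ satisfies $\langle g_j,U\rangle\ge q_j(U)\ge1$. Hence $\|g\|_\star\ge\mathcal L/\|U\|$.

This gives $\dot{\mathcal L}\le-\mathcal L^2/\|U\|^2$, so $\mathcal L\to0$ and $\|W_t\|\to\infty$. It also gives $\frac d{dt}\log(1/\mathcal L)\ge\|\dot W\|/\|U\|$, so
$$\min_jq_j(W_t)\ge\log\frac1{\mathcal L(W_t)}\ge\frac{\|W_t\|}{\|U\|}-O(1).$$
Every limit point of $W_t/\min_jq_j(W_t)$ is therefore a feasible matrix of least norm. For the Frobenius norm this matrix is unique.

## Appendix B: The Conservation Law

**Proof of Theorem 3.4.** By homogeneity,
$$\gamma(\epsilon):=\frac1{V(\epsilon)}=\max_{w\ne0}\frac{\operatorname{mar}(w)-\epsilon\|w\|_\star}{N(w)}.$$
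This is a maximum of affine functions of $\epsilon$ with bounded slopes, so it is convex and Lipschitz. The affine function belonging to $w_\epsilon$ touches it at $\epsilon$. By the usual envelope argument, $\gamma'(\epsilon)=-\|w_\epsilon\|_\star/V(\epsilon)$ wherever the derivative exists. Thus, almost everywhere,
$$\frac d{d\epsilon}\log V(\epsilon)=\|w_\epsilon\|_\star .$$
The integrand in (2) is therefore the derivative of $\log[(\epsilon^\star-\epsilon)V(\epsilon)]$. It is nonnegative because feasibility gives $(\epsilon^\star-\epsilon)\|w_\epsilon\|_\star\ge1$.

We next find the limit as $\epsilon\uparrow\epsilon^\star$. The vector $u^\circ=\epsilon^\star w^\circ$ minimizes $N$ on
$$\mathcal U=\{u:\|u\|_\star=1,\ \operatorname{mar}(u)=\epsilon^\star\}.$$
Since $u^\circ/(\epsilon^\star-\epsilon)$ is feasible, $(\epsilon^\star-\epsilon)V(\epsilon)\le N(u^\circ)$.

Conversely, $u_\epsilon=w_\epsilon/\|w_\epsilon\|_\star$ satisfies $N(u_\epsilon)\le(\epsilon^\star-\epsilon)V(\epsilon)$ and $\operatorname{mar}(u_\epsilon)\ge\epsilon$. Its limit points lie in $\mathcal U$, so $(\epsilon^\star-\epsilon)V(\epsilon)\to N(u^\circ)$. This proves the identity. The inequality in (2) follows from $N(u^\circ)\le1$ and $\epsilon^\star V(0)\ge1/\kappa$.

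Finally, Lemma 3.3 gives $\mathrm{err}_\epsilon(w_\epsilon)\le\min(1,\zeta\|w_\epsilon\|_\star)$. By (2) and $\epsilon^\star\le1$, the integral of this bound is at most
$$\zeta\log\kappa+\int_0^1\min(1,\zeta/t)\,dt=\zeta\log(e\kappa/\zeta).\qquad∎$$

**Lemma B.1.** *If $F$ is nondecreasing on $[a-t,b]$ and increases there by at most $\Lambda$, then $\{\epsilon\in[a,b]:F(\epsilon)-F(\epsilon-t)>1\}$ has measure at most $t\Lambda$.*

*Proof.* We have $\int_a^b(F(\epsilon)-F(\epsilon-t))\,d\epsilon=\int_{b-t}^bF-\int_{a-t}^aF\le t\Lambda$. Apply Markov's inequality. ∎

## Appendix C: A Critical Radius

**Proof of Proposition 4.1.** Let $n$ be the largest power of two not exceeding $d/200$. Take the $n\times n$ Sylvester–Hadamard matrix, delete its constant column, and repeat each remaining column $100$ times. The rows then satisfy $\langle h_i,h_j\rangle=-100$ for $i\ne j$.

Let the distribution be uniform on the points
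$$x_i=\big(1,\ \epsilon(\mathbf 1+h_i),\ \epsilon(\mathbf 1-h_i)\big),$$
padded with zeros, all with label $1$. A teacher has first row $\frac43e_1$ and all other rows zero. For $K=2$, one can balance the labels by negating and relabelling half of the points, without changing the problem.

By uniqueness and symmetry, GD has $w_2=\dots=w_K$. Hence $v=w_1-w_2$ is the least-norm vector with $q_\epsilon(v,x_i)\ge1$ on the sample. The inputs are nonnegative, so $v\ge0$: zeroing a negative weight improves both the margins and the norm.

For $v=(v_0,v^+,v^-)\ge0$, we have
$$q_\epsilon(v,x_i)=\langle\tilde v,z_i\rangle,\qquad\text{where }\ \tilde v=(v_0,v^+-v^-),\quad z_i=(1-\epsilon,\epsilon h_i).$$
Also $\|\tilde v\|_2\le\|v\|_2$, with equality when $v^+$ and $v^-$ have disjoint supports.

By the KKT conditions, the least-norm solution of the constraints $\langle\tilde v,z_i\rangle\ge1$ is a nonzero nonnegative combination of the sampled $z_i$. Its first coordinate is positive, so it comes from some $v\ge0$ of equal norm. That $v$ is the GD solution.

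For $i\ne j$ we have $\langle z_i,z_j\rangle=(1-\epsilon)^2-100\epsilon^2<0$. Every unseen point therefore has negative margin, and $n>d/400$ gives the claim. ∎

## Appendix D: Merging Classes

**Proof of Theorem 4.2.** Let $P$ be a partition of $[K]$ with at least two parts. Consider the matrices whose rows are constant on each part, and whose training margins between different parts are at least $1$ at radius $\epsilon$. Let $V_P(\epsilon)$ be the minimum of $2K$ and their least Frobenius norm. If there are no such matrices, put $V_P(\epsilon)=2K$.

The function $V_P$ is nondecreasing. By Cauchy–Schwarz, it is at least $1/\sqrt{2d}$. Apply Lemma B.1 to $\log V_P$ for each of the at most $K^K$ partitions. Outside a set of the stated measure,
$$V_P(\epsilon)\le e\,V_P(\epsilon-t)\qquad\text{for all }P.\tag{4}$$

Fix such an $\epsilon$ and let $W=W_\epsilon^{\rm GD}$. For a partition $P$, write $W=\bar W+E$, where $\bar W$ replaces each row by the mean of its part. Suppose every row of $E$ has $\ell_1$ norm at most $M$. Adding or removing $E$ then changes any margin by at most $4M$.

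If $U$ is admissible in the definition of $V_P(\epsilon)$, then $(1+4M)U+E$ is $\epsilon$-feasible. Its margins within a part equal those of $W$, and its other margins are at least $1$. Since $E$ is orthogonal to both $U$ and $\bar W$, optimality gives $\|\bar W\|_F\le(1+4M)\|U\|_F$. We also have $\|\bar W\|_F\le\|W\|_F\le\|W^\star\|_F\le2K$. Thus
$$\|\bar W\|_F\le(1+4M)V_P(\epsilon).\tag{5}$$

Let $\Delta$ be the least $\ell_1$ distance between the means of two different parts. At radius $\epsilon-t$, the margins of $\bar W$ between parts are at least $1-4M+t\Delta$. If this number is positive, then $V_P(\epsilon-t)\le\|\bar W\|_F/(1-4M+t\Delta)$. Combining with (4) and (5) gives
$$1-4M+t\Delta\le e(1+4M),$$
which also holds when the left side is not positive. Hence $\Delta\le(2+15M)/t$.

Merge the two closest parts. Every row is now within $M'=M+\Delta$ of the mean of its part, and $M'+1\le16(M+1)/t$. Start from singletons, with $M=0$, and merge $K-1$ times. All rows end within $(16/t)^{K-1}$ of a common point. ∎

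## Appendix E: Amplification Across Classes

This appendix proves Theorem 4.3.

### E.1 The Distribution

Fix an integer $J\ge10^6$ with $K\le J/\log J$. Set
$$s=\frac1{10J},\qquad T=\frac{18}s,\qquad Q=10^6,\qquad\mu_j=0.05+js\quad(0\le j\le J),$$
$$U_0=(J/250)^{K-1},\qquad\nu=\lfloor U_0/1200\rfloor,\qquad g=\frac1{200\nu},\qquad m_0=J\nu^2.$$
Note that $gU_0\ge6$. Class $K$ has probability $1/2$, and the other classes are equally likely. There are four kinds of coordinates.

1. **Ladders $B_2,\dots,B_K$.** Block $B_k$ has $D_{k,j}$ coordinates of *level* $j$.
   - For $k<K$, take $D_{k,j}=T^{2k}Q^{2(J-j)}$. A level-$j$ coordinate equals $-\mu_j$ if $y<k$, equals $\mu_j$ if $y=k$, and is zero if $y>k$.
   - For $k=K$, take $D_{K,j}=T^{2K}Q^{2(2J-j)}$. A level-$j$ coordinate equals $-2\mu_j$ if $y<K$ and is zero if $y=K$.
2. **Teacher block.** This is $e_y\in\mathbb R^K$. Let $d_0$ count the ladder and teacher coordinates.
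3. **Noise block.** This is zero if $y<K$. If $y=K$, it consists of $n=2\cdot11^Jm_0^2$ features $0.2+0.02\xi_l$, with independent random signs $\xi_l$. Each feature is repeated $R=\lceil10^5Kd_0/g\rceil$ times.
4. **Weak block.** This is $0.05e_y$, with each coordinate repeated $R'=1000KnR$ times.

The teacher with rows $2e_a$ on the teacher block shows that the distribution belongs to $\mathcal P_{K,d}$.

Since $K\log J\le J$, there are at most $e^{CJ}$ coordinates, for an absolute constant $C$. Take $J=\lfloor(\log d)/C\rfloor$ and pad with zeros. For a small enough $c$, the hypothesis on $K$ implies $K\le J/\log J$, and $m_0\ge(c\log d)^{2K-1}$.

### E.2 The Sample

Let
$$h=\max_{\|v\|_1\le1}\ \min_{i:y_i=K}\langle v,x_i\rangle,$$
where $v$ is supported on the noise block. We claim that, with probability at least $0.9$,
$$\text{all classes appear in the sample, and }\ 0.2+g\le h\le0.22.\tag{6}$$
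The lower estimate on $h$ is of a type known for random sign polytopes (Litvak et al., 2005). We give a direct proof.

Some class is missing with probability at most $Ke^{-m/(2K)}\le1/12$. When class $K$ appears, the bound $h\le0.22$ is immediate.

Add independent class-$K$ points until there are $m_0$ of them, and split them into $J$ groups of size $\nu^2$. Call a feature *lucky* if its signs sum to at least $\nu/2$ in every group. By the Paley–Zygmund inequality and symmetry, each group does so with probability at least $3/32>1/11$. By Chebyshev's inequality, there are at least $m_0^2$ lucky features, except with probability $2/m_0^2$.

Condition on the set of lucky features. They remain independent. By exchangeability within groups, each of their signs has mean at least $1/(2\nu)$. By Hoeffding's inequality, their average is at least $1/(4\nu)$ at all $m_0$ points, except with probability
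$$m_0e^{-m_0^2/(32\nu^2)}\le m_0e^{-m_0}.$$
Uniform weights on the lucky features then give $h\ge0.2+g$. This proves (6), which we assume from now on.

Let $v^*$ attain $h$, with equal weights on the copies of each feature. Then $\|v^*\|_1=1$ and $\|v^*\|_2\le R^{-1/2}$.

**Standard training.** The weak block alone gives a $0$-feasible matrix of Frobenius norm $20\sqrt{K/R'}$. Two points of the same class are at Euclidean distance at most $\sqrt{nR}$. Their margins under $W_0^{\rm GD}$ thus differ by at most $20\sqrt{2KnR/R'}<1$. Every class appears in the sample, so $\mathrm{err}_0(W_0^{\rm GD})=0$.

### E.3 The Robust Solution

Fix any $\epsilon\in I$ and let $W=W_\epsilon^{\rm GD}$. It vanishes on the weak block and on the padding, because zeroing a column whose inputs have magnitude at most $\epsilon$ cannot lower a margin.

Let $\bar w_{<k}$ be the mean of the first $k-1$ rows. For $k\ge2$, define the Helmert contrasts and their sizes:
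$$u_k=w_k-\bar w_{<k},\qquad U_k=\|u_k\|_1,\qquad A_k=1+\sum_{2\le l<k}U_l.$$
The contrasts and the mean row parametrize all matrices. Differences among the first $k$ rows depend only on $u_2,\dots,u_k$. The mean row of $W$ is zero by optimality. From $\bar w_{<k+1}-\bar w_{<k}=u_k/k$ we obtain
$$\|W\|_F^2=\sum_{k\ge2}\Big(1-\frac1k\Big)\|u_k\|_2^2,\qquad\|w_a-\bar w_{<k}\|_1\le A_k-1\quad(a<k),\tag{7}$$
$$w_k-w_{k-1}=u_k-\frac{k-2}{k-1}\,u_{k-1}\quad(k\ge3).\tag{8}$$

Put $\alpha_k=1/2$ for $k<K$, and put $\alpha_K=\epsilon/h\in[0.45,0.55]$. Let $\theta_k=2(1-\alpha_k)\in[0.9,1.1]$. Let $j_k$ be the level with
$$s\le\mu_{j_k}-\epsilon/\theta_k<2s.$$
It exists because $\epsilon/\theta_k\in[0.09,0.13]$. Define $\rho_k=4/(s\sqrt{D_{k,j_k}})$. The levels $j_k$ coincide for $k<K$, so the choice of multiplicities gives $\rho_{k+1}\le\rho_k/T$ for every $k<K$.

**Step 1: Cheap separators exist.** We construct vectors $c_k$ with $\|c_k\|_1\le4/s$ and $\|c_k\|_2\le\rho_k$. They satisfy $q_\epsilon(c_k,x)\ge1$ on training points of class $k$, and $q_\epsilon(-c_k,x)\ge1$ on points of earlier classes.

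For $k<K$, spread mass $1/s$ evenly over level $j_k$ of $B_k$.

For $k=K$, write $Z=4/s$ and $\mu=\mu_{j_K}$. Spread mass $(\epsilon Z+1)/(2\mu)$ evenly over level $j_K$ of $B_K$, and add $(\epsilon Z+1)v^*/h$. The inner product is at least $\epsilon Z+1$ on class-$K$ training points, and equals $-(\epsilon Z+1)$ on earlier classes. Moreover,
$$\frac\epsilon h+\frac\epsilon{2\mu}\le\alpha_K+(1-\alpha_K)\Big(1-\frac s\mu\Big)\le1-3s,\qquad\frac1h+\frac1{2\mu}\le11.$$
Hence $\|c_K\|_1\le Z(1-3s)+11\le Z$, which gives the required margins. The Euclidean bound follows because $R\ge D_{K,j_K}$.

**Step 2: The contrasts have small Euclidean norm.** Fix $k$. For all $l\ge k$, replace $u_l$ by $t_lc_l$, where $t_l=2A_k(9/s)^{l-k}$. Let $A'_l$ denote the new values of $A_l$. Induction gives $2A'_l\le t_l$, since
$$2A'_{l+1}\le t_l+8t_l/s\le t_{l+1}.$$
By (7), the margins between class $l$ and any earlier class are at least $t_l-2(A'_l-1)\ge1$. Margins among classes below $k$ are unchanged, so the new matrix is feasible.

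The numbers $t_l\rho_l$ decrease by a factor of at least two at each step. Optimality gives
$$\sum_{l\ge k}\Big(1-\frac1l\Big)\|u_l\|_2^2\le\sum_{l\ge k}t_l^2\rho_l^2\le\frac{16}3A_k^2\rho_k^2,\qquad\text{so}\qquad\|u_k\|_2\le4A_k\rho_k.\tag{9}$$
Taking $k=2$ gives $\|W\|_F\le4\rho_2\le1/T$. In particular, the teacher part of any difference of rows has $\ell_1$ norm at most $\sqrt{2K}/T\le0.01$.

**Step 3: Each class multiplies the $\ell_1$ mass.** Let $O_k$ be the set of coordinates outside $B_k$, except that $O_K$ also omits the noise block. We prove by induction on $k$ that
$$U_k\ge\frac J{250}A_k,\qquad\|(u_k)_{O_k}\|_1\le250sU_k.\tag{10}$$

Let $\pi_k$ equal $\theta_k\mu_j$ on level $j$ of $B_k$ and zero elsewhere. Define
$$G(\Delta)=\langle\pi_k,\Delta\rangle-\epsilon\|\Delta_{B_k}\|_1.$$
Take $a<k$ and $\Delta=w_k-w_a$. Let $x^a$ be the unique point of class $a$. Feasibility gives
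$$\alpha_k\min_{i:y_i=k}q_\epsilon(\Delta,x_i)+(1-\alpha_k)\,q_\epsilon(-\Delta,x^a)\ge1.$$
Split the left side by coordinates.

- Block $B_k$ contributes $G(\Delta)$.
- If $k=K$, the noise block contributes at most $(\alpha_Kh-\epsilon)\|\Delta_{\rm noise}\|_1=0$.
- On a non-teacher coordinate $j\in O_k$, the linear coefficient has magnitude at most $0.55\cdot0.15<\epsilon-0.01$. Such a coordinate contributes at most $-0.01|\Delta_j|$.
- A teacher coordinate contributes at most $-0.01|\Delta_j|+|\Delta_j|$. By Step 2, the extra terms sum to at most $0.01$.

Therefore
$$G(\Delta)\ge0.99+0.01\|\Delta_{O_k}\|_1.\tag{11}$$
The vectors satisfying (11) form a convex set. Averaging over $a<k$ shows that $u_k$ also satisfies it.

We next bound $G(u_k)$ from above. Levels up to $j_k$ contribute at most $2.2sU_k$. On level $j_k+l$, the entries of $\pi_k$ exceed $\epsilon$ by at most $1.1(l+2)s$. By (9) and Cauchy–Schwarz, $u_k$ has $\ell_1$ mass at most $16A_kQ^{-l}/s$ on that level. Thus
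$$G(u_k)\le2.2sU_k+17.6A_k\sum_{l\ge1}(l+2)Q^{-l}\le2.2sU_k+10^{-4}A_k.\tag{12}$$

We claim that $G(u_k)\ge10^{-3}A_k$. For $k=2$, this follows from (11) and $A_2=1$.

For $k\ge3$, apply (11) to both $u_k$ and $w_k-w_{k-1}$. By (8), these differ by $\lambda u_{k-1}$ for some $\lambda\in[1/2,1]$. The induction hypothesis has two consequences:

- Their values of $G$ differ by at most $250sU_{k-1}$, because $G$ is $1$-Lipschitz in the $\ell_1$ norm on $B_k\subseteq O_{k-1}$.
- Their $\ell_1$ norms on $O_k\supseteq B_{k-1}$ sum to at least $\frac12(1-250s)U_{k-1}$.

Adding the two inequalities gives
$$2G(u_k)\ge\big(0.005(1-250s)-250s\big)U_{k-1}\ge0.004U_{k-1}.$$
Since $A_k=A_{k-1}+U_{k-1}\le2U_{k-1}$, the claim follows.

The claim and (12) give $10^{-3}A_k\le G(u_k)\le2.5sU_k$. This proves the first part of (10), and (11) then gives the second. Writing $U=U_K$, we conclude that
$$U\ge U_0,\qquad A_K\le U/400.\tag{13}$$

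**Step 4: The last class overfits.** For $a<K$, let $\Delta^a=w_K-w_a$, and let $v_a$ be its noise part. By (7) and (13), $\|\Delta^a-u_K\|_1\le U/400$.

A class-$K$ constraint gives $0.22\|v_a\|_1+0.01\ge1+\epsilon\|\Delta^a\|_1$. Hence
$$U/3\le\|v_a\|_1\le2U.$$
The class-$a$ constraint shows that $\Delta^a$ has $\ell_1$ mass at least $\epsilon\|\Delta^a\|_1$ outside the noise block. So the non-noise part $u$ of $u_K$ has $\|u\|_1\ge U/20$. It is supported on $d_0$ coordinates, which gives
$$\|u\|_2^2\ge\frac{U^2}{400d_0}.\tag{14}$$

Let $\beta_a$ be the contribution of the non-noise coordinates to the margin of class $K$ against class $a$. It is the same for all class-$K$ points. The margin of a fresh class-$K$ point is symmetrically distributed about
$$\beta_a+0.2\langle v_a,\mathbf 1\rangle-\epsilon\|v_a\|_1.$$
If this is negative for some $a$, then at least half of class $K$ has negative margin. In that case $\mathrm{err}_\epsilon(W)\ge1/4$, as required.

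Suppose instead that it is nonnegative for every $a$. Then
$$\beta_a+(0.2-\epsilon)\|v_a\|_1\ge0\qquad(a<K).\tag{15}$$
We will find a feasible matrix of smaller norm.

Let $\tau=g/30$, and define $W'$ as follows. Outside the noise block, multiply the last contrast by $1-\tau$, keeping the other contrasts and the zero mean. On the noise block, set row $K$ to zero and row $a<K$ to
$$-(\|v_a\|_1-20\tau U)\,v^*.$$
The quantity in parentheses is nonnegative, since $20\tau\le1/3$. We check the three kinds of constraints.

- *Two classes $a,b<K$.* The non-noise part is unchanged. The noise block contributes only an $\ell_1$ penalty. This does not increase, because $\big|\|v_a\|_1-\|v_b\|_1\big|\le\|v_a-v_b\|_1$.
- *Class $a$ against class $K$.* The non-noise part loses at most $2\tau U$. The noise penalty falls by $20\tau U\epsilon\ge2\tau U$.
- *Class $K$ against class $a$.* By (6), (13) and (15), every training margin is at least
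$$\beta_a-2\tau U+(h-\epsilon)(\|v_a\|_1-20\tau U)\ge g\|v_a\|_1-5\tau U\ge gU/6\ge1.$$

Thus $W'$ is feasible. By (7) and (14), its squared norm outside the noise block is smaller than that of $W$ by at least $\tau U^2/(800d_0)$. Its noise columns have total squared norm at most $4KU^2/R$. By the choice of $R$, this is strictly less than the saving, which contradicts the optimality of $W$.

Event (6) does not depend on $\epsilon$, so the conclusion holds simultaneously for all $\epsilon\in I$. ∎

## Appendix F: Proof of Theorem 3.2

**Coordinate descent.** We have $\operatorname{diam}W_\epsilon^{\rm CD}\le\|W^\star\|_1\le2K$. Inequality (1) gives the upper bound $O(\log d)$.

**All learners.** The class $\mathcal P_{K,d}$ contains every distribution on $\{\pm1\}^d$ that is labelled $1$ or $2$ according to the sign of one coordinate $j$. A teacher has $w_1=-w_2=\frac43e_j$ and all other rows zero. These labelling rules have VC dimension $\lfloor\log_2d\rfloor$. Every learner therefore needs $\Omega(\log d)$ samples, even for standard error $0.1$.

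**Gradient descent at the worst radius.** Proposition 4.1 gives the lower bound. The set of robust mistakes of any $W$ is a union of fewer than $K^2$ sets of the form $\{y=a,\ x\in H\}$, with $H$ a halfspace. This family has VC dimension $O_K(d)$. Hence $O_K(d)$ samples suffice for every robust interpolator.

**Gradient descent on average.** Theorem 4.3 gives expected error at least $0.9/4>0.1$ at $m=\lfloor(c\log d)^{2K-1}\rfloor$.

For the upper bound, choose $t=\Theta_K(1/\log d)$ so that the exceptional set in Theorem 4.2 has measure at most $|I|/50$. Take $\delta=1/(50K)$ in (1). By Fubini's theorem, the averaged expected error is at most
$$0.04+O_K\Big(\log^{K-1}d\,\sqrt{\frac{\log d}m}\Big).$$
This is at most $0.1$ once $m\ge C_K\log^{2K-1}d$. ∎

## Appendix G: ReLU Networks

**Proof of Theorem 4.4.** Let $n=\lfloor(d-1)/3\rfloor$ and let $y$ be a uniform sign. Set
$$x=(y,\ 0.1y\mathbf 1_n,\ \mathbf 1_n,\ \xi),$$
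padded with zeros. Here $\xi$ is uniform on $\{\pm1\}^n$ if $y=1$, and $\xi=0$ otherwise. Denote the last three blocks by $x^{(1)},x^{(2)},x^{(3)}$.

By layer rescaling and the AM–GM inequality, a feasible network of least $\ell_2$ parameter norm minimizes $\Pi=\prod_l\|W_l\|_F$. Likewise, one of least $\ell_1$ parameter norm minimizes $\prod_l\|W_l\|_1$. The comparison networks below have depth two. They extend to depth $L$ by passing their positive and negative terms through two channels, which changes these products by a factor depending only on $L$.

*Part 1.* Consider
$$f_0(x)=10\sum_{i:y_i=1}\sigma\Big(\frac{\langle\xi_i,x^{(3)}\rangle}n-\frac{\langle\mathbf 1,x^{(2)}\rangle}{2n}\Big)-2\sigma\Big(\frac{\langle\mathbf 1,x^{(2)}\rangle}n\Big).$$
On the ball around the negative point, the sum vanishes and $f_0\le-1$. On the ball around a positive training point, that point's neuron outputs at least $(1-3\epsilon)/2\ge1/3$, so $f_0\ge1$. A minimizer $f$ therefore has $\Pi=O_L(m/\sqrt d)$.

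With probability at least $0.99$, the sample contains the negative point. Feasibility then gives $f(-1,0,\mathbf 1,0)\le-1$. A fresh positive point can be perturbed to $(1,0,\mathbf 1,\xi)$. Since $\mathbb E\|W_1(2,0,0,\xi)\|_2^2\le4\|W_1\|_F^2$, we have
$$\mathbb E_\xi\big|f(1,0,\mathbf 1,\xi)-f(-1,0,\mathbf 1,0)\big|^2\le4\Pi^2.$$
By Markov's inequality, the robust error is at least $(1-4\Pi^2)/2$. This exceeds $0.4$ when $C_L$ is large.

*Part 2.* The network $2\sigma(x_1)-2\sigma(-x_1)$ is feasible, so a minimizer has $\prod_l\|W_l\|_1\le B:=2^{L+1}$. Rescale so that $\|W_1\|_1=1$. Then $f(x)=\phi(W_1x)$, where $\phi(0)=0$ and $\phi$ is $B$-Lipschitz for the $\ell_\infty$ norm.

Let $\eta=1/(200B)$, and delete the rows of $W_1$ whose $\ell_1$ norm is below $\eta$. This changes robust margins by at most $2\eta B$. It leaves a matrix $W'$ with at most $1/\eta$ rows. The new robust margin is $F_y(W'x)$, where
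$$F_y(u)=\min_{\|\Delta\|_\infty\le\epsilon}y\,\phi(u+W'\Delta).$$
Each $F_y$ is $B$-Lipschitz and bounded by $2B$ on a cube of dimension at most $1/\eta$. Such functions have a uniform $\eta B$-net, consisting of $B$-Lipschitz functions, whose size depends only on $\eta$.

Next we use Maurey's sampling argument. Each row of $W'$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_d\}$. An average of $\lceil\eta^{-3}\rceil$ draws approximates the row's values on the sample with expected mean squared error at most $\eta^3$. Summing over rows, $W'x$ can be approximated with root mean squared $\ell_\infty$ error at most $\eta$.

The robust margins thus have an empirical $L_2$ cover at scale $4\eta B$ of logarithmic size $O_L(\log d)$. By Massart's finite class lemma, their ramp losses have Rademacher complexity at most $0.02+O_L(\sqrt{\log d/m})$. Feasible networks have zero empirical ramp loss, so symmetrization bounds the expected robust error by twice this quantity.

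*Part 3.* The function $10\langle\mathbf 1,x^{(1)}\rangle/n$ has standard margin $1$ and is realized with $\Pi=O_L(d^{-1/2})$. Golowich et al. (2018, Theorem 1) bound the Rademacher complexity of depth-$L$ ReLU networks with Frobenius product at most $\Pi$ by
$$\big(\sqrt{2L\log2}+1\big)\,\Pi\max_i\|x_i\|_2/\sqrt m.$$
Since $\|x\|_2\le\sqrt d$, this is $O_L(m^{-1/2})$. The same ramp-loss argument completes the proof. ∎
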